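# When Does Cross-Entropy Gradient Flow Follow the Regularization Path? Exact Rates at Regular Max-Margin Points

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear classifier on generic separable data, gradient flow on the cross-entropy loss stays within bounded distance of the ridge-regularization path. For homogeneous networks, existing theory describes the limits of the two paths but says little about the distance between them. We determine this distance for smooth $L$-homogeneous models near *regular* max-margin points, those that satisfy the usual nondegeneracy conditions of nonlinear programming up to symmetry. All KKT points are regular after a generic perturbation of the model. The answer depends on the least curvature $\kappa$ of the margin problem. First, if $0<\kappa<L$, almost every trajectory attracted to the point converges in direction at the exact rate $(\log t)^{-\kappa/L}$, whereas the local regularization path converges at rate $O(1/\log\lambda^{-1})$. Second, for two-layer linear networks with a regular optimum, the trajectories attracted to it merge with the regularization path if the active margins determine the predictor, and almost never otherwise. For linearly independent inputs, this condition is neural collapse of the logits. Our main tool is a change of variables that turns the limit at infinity into a hyperbolic equilibrium.

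## 1 Introduction

Early stopping and ridge regularization are nearly interchangeable in many convex problems (Suggala et al., 2018; Ali et al., 2019). For linear classifiers trained with cross-entropy (CE), gradient flow (GF) and the regularization path (RP) have the same limiting direction (Rosset et al., 2003; Soudry et al., 2018; Ji et al., 2020). On generic separable data they also stay a bounded distance apart.

The RP is routinely used as a proxy for GF in nonconvex models too, with much less justification. In homogeneous networks, GF approaches KKT points of a max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020), and the RP approaches its global solutions (Wei et al., 2019). These results give no rate for the direction. Since the logits diverge, even a common limiting direction does not make the two sets of logits close.

Our starting point is an observation of Anonymous (2026), who study the unconstrained features model (UFM) with step-imbalanced classes. In their spectral coordinates, the positive RP solutions are exactly the points at which GF moves radially. They ask how the two paths are related. We turn their observation into an identity valid for all homogeneous models, and use it to answer the question at every regular max-margin point (Def. 1). We make three contributions.

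- **Reduction to a hyperbolic equilibrium.** Rescaled GF descends the *regularized* objective with $\lambda\sim1/(Lt\log t)$ (Prop. 1). Near a regular point, it reduces to an autonomous ODE with an explicit linear part (Thm. 1).

- **Exact rates.** We expand the RP (Thm. 2) and find the leading term of its distance to GF (Thm. 3). Slow modes are present for almost every initialization in the basin (Thm. 4). After a generic perturbation of the model, these results cover almost every trajectory that reaches loss below $\log2$ (Thm. 5). They also identify a critical weight-decay schedule, of order $1/(t\log t)$.

- **A dichotomy for linear networks.** At a regular optimum of a two-layer linear network, GF merges with the RP if the active margins determine the predictor. Otherwise it almost never does, and the distance is $(\log t)^{\beta+o(1)}$ for an explicit $\beta\in[0,1)$ (Thm. 6). The UFM belongs to the first case for all class sizes (Cor. 1). Shrinking one input direction of a four-class UFM makes $\beta$ arbitrarily close to one (Prop. 2). For binary linear networks of depth $L$ on generic data, the corresponding exponent is $1-1/L$ (Cor. 2).

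**Closely related work.** Thm. 3 is a nonconvex counterpart of the expansion $w_t=\widehat w\log t+O(1)$ of Soudry et al. (2018). Three further lines of work are close to ours.

*(a) Homogeneous models.* Nacson et al. (2019) relate the limits of optimization and norm-constrained paths. Schechtman & Schreuder (2025) view normalized training as a perturbed flow of the margin. Quantitative results exist for particular architectures, including diagonal networks (Moroshko et al., 2020) and small ReLU networks (Smorodinsky et al., 2026). We know of no earlier formula for the exponent in general homogeneous models.

*(b) Neural collapse.* The RP of the imbalanced UFM is studied by Thrampoulidis et al. (2022) and Hong & Ling (2023). Under spectral initialization, Garrod et al. (2025) prove that GF converges in direction for balanced classes. For step imbalance, Anonymous (2026) prove convergence of one ratio of modes and conjecture convergence of the whole direction. Cor. 1 proves this conjecture and strengthens it to convergence of the unnormalized difference between the paths.

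*(c) Penalty methods.* The rescaled objective is an exponential penalty (Cominetti & San Martín, 1994). The competition between descent and a moving penalty parameter was studied for convex problems by Attouch & Cominetti (1996). We also use center-manifold reduction, the slice decomposition of Krupa (1990), Carleman linearization, and a genericity argument in the manner of Spingarn & Rockafellar (1979).

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_*$ the nuclear norm, and $\dagger$ the pseudoinverse. $P_{\mathcal N}$ is the orthogonal projection onto $\mathcal N$. Exponentials and logarithms of vectors are entrywise. Constants in asymptotic statements may depend on the trajectory.

## 2 Problem Setup and Background

**Model.** There are $n$ examples with labels $y_i$ among $K$ classes. For $j=(i,c)$ with $c\ne y_i$, the *margin* $q_j(\theta)$ is the correct logit of example $i$ minus its $c$-th logit. The CE loss is
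$$\mathcal L(\theta)=\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-q_{ic}(\theta)}\Big).$$
The parameter ranges over a smooth submanifold $\mathcal M\subset\mathbb R^P\setminus\{0\}$ that is invariant under positive scaling. Gradients, Hessians and null sets refer to $\mathcal M$. The main case is $\mathcal M=\mathbb R^P\setminus\{0\}$, and Sec. 6 explains the use of the general one.

The margins are $C^\infty$ and positively homogeneous of degree $L\ge1$. We fix a compact group $\mathcal G\subset O(P)$, possibly trivial, that preserves $\mathcal M$ and every margin. An *output* is a smooth, $L$-homogeneous, $\mathcal G$-invariant function, such as a test logit when $\mathcal G$ consists of symmetries of the network.

**Max-margin problem.** Both paths are governed by
$$\min_{\phi\in\mathcal M}\ \tfrac12\|\phi\|^2\qquad\text{subject to}\qquad q_j(\phi)\ge1\ \text{ for all }j.\tag{MM}$$
Let $\phi_*$ be a KKT point, with active set $\mathcal S$ of size $m$, multipliers $\alpha\in\mathbb R^{\mathcal S}$, and orbit $\mathcal O=\mathcal G\phi_*$. Let $J$ be the differential of $(q_j)_{j\in\mathcal S}$ at $\phi_*$, so that $\phi_*=J^\top\alpha$. Write $T\mathcal O$ for the tangent space of the orbit at $\phi_*$, and define
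$$\Lambda=\tfrac12\|\cdot\|^2-\sum_{j\in\mathcal S}\alpha_jq_j,\qquad \mathcal N=\ker J\cap(T\mathcal O)^\perp,\qquad C=P_{\mathcal N}\nabla^2\Lambda(\phi_*)\big|_{\mathcal N}.$$

**Definition 1 (Regular point).** *The point $\phi_*$ is regular if (R1) $J$ has rank $m$, (R2) $\alpha>0$ entrywise, and (R3) $C$ is nonsingular. Its least curvature $\kappa$ is the smallest eigenvalue of $C$, with $\kappa=\infty$ if $\mathcal N=\{0\}$.*

Two vectors will appear in all expansions:
$$\eta_*=-\log\alpha,\qquad b=-P_{\mathcal N}\nabla^2\Lambda(\phi_*)J^\dagger\eta_*.$$

**Regularization path (RP).** The RP consists of the minimizers of $\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$ for $\lambda>0$. Near a local solution of (MM), we use the corresponding branch of local minimizers.

**Gradient flow (GF).** GF is the equation $\dot\theta=-\nabla\mathcal L(\theta)$. We rely on the following result.

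**Fact 1** (Lyu & Li, 2020, Sec. 4 and App. G). *Let $\mathcal M=\mathbb R^P\setminus\{0\}$, and suppose that GF reaches $\mathcal L<\log2$. Then $\|\theta_t\|\to\infty$, and the normalized margin $\min_jq_j(\theta_t)/\|\theta_t\|^L$ is eventually bounded below by a positive constant. Every limit point of $\theta_t/\|\theta_t\|$ is a positive multiple of a KKT point of (MM).*

This leaves two questions. *How fast does GF approach such a point? Do its outputs stay close to those of the RP?*

## 3 Technical Tool: A Hyperbolic Equilibrium at Infinity

We parameterize the regularization strength by a margin scale $\ell\ge1$, through the decreasing function $\lambda(\ell)=e^{-\ell}\ell^{1-2/L}$. Substituting $\theta=\ell^{1/L}\phi$ gives
$$\mathcal L(\theta)+\tfrac{\lambda(\ell)}2\|\theta\|^2=\ell e^{-\ell}F_\ell(\phi),\qquad F_\ell(\phi)=\tfrac12\|\phi\|^2+\frac{e^\ell}{\ell}\mathcal L(\ell^{1/L}\phi).$$
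Fix $\nu\in(0,L]$. Define a clock by $\ell_0=1$ and $\dot\ell_t=\nu\lambda_t\ell_t$, where $\lambda_t=\lambda(\ell_t)$. Integration gives
$$\ell_t=\log(\nu t)+(2-\tfrac2L)\log\log t+o(1),\qquad \lambda_t\sim\frac1{\nu t\log t}.\tag{1}$$
We study the family of flows
$$\dot\theta=-\nabla\mathcal L(\theta)-(1-\nu/L)\lambda_t\theta.\tag{2}$$
**Plain GF is the case $\nu=L$.** Smaller $\nu$ adds a vanishing weight decay. The *basin* $\mathcal B$ is the set of $\theta_0$ whose solution stays in $\mathcal M$, diverges in norm, and satisfies $\operatorname{dist}(\theta_t/\|\theta_t\|,\mathcal O/\|\phi_*\|)\to0$.

**Proposition 1 (GF descends the regularized objective).** *In the time $s=\nu^{-1}\log\ell_t$, the rescaled parameter $\phi_t=\ell_t^{-1/L}\theta_t$ satisfies $d\phi/ds=-\nabla F_\ell(\phi)$ with $\ell=e^{\nu s}$.*

*Proof.* By (2), $\dot\phi=-\ell^{-1/L}\nabla\mathcal L(\theta)-\lambda_t\phi=-\lambda_t\nabla F_\ell(\phi)$. Also, $\dot s=\lambda_t$. ∎

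The flow therefore chases the RP, and the question is whether it keeps up. We cannot simply linearize, because the Hessian of $F_\ell$ grows like $\ell$ across the active constraints. The next theorem removes this singularity.

**Theorem 1 (Reduction).** *Let $\phi_*$ be regular and let $k\ge2$ be finite. Near the origin of $\mathcal N\times\mathbb R$ there are a $C^k$ system and a $C^k$ map,*
$$\frac{du}{ds}=-Cu+br+O(\|u\|^2+r^2),\qquad\frac{dr}{ds}=-\nu r,\tag{3}$$
$$\widehat\phi(u,r)=\phi_*+u+rJ^\dagger\eta_*+O(\|u\|^2+r^2),$$
*with the following property. For every $\theta_0\in\mathcal B$, there are $g_t\in\mathcal G$ and a solution $(u,r)\to0$ of (3), with $r=1/\ell_t$, such that $g_t\phi_t=\widehat\phi(u,r)+O(t^{-c})$ for some $c>0$. Moreover,*
$$q_j(\theta_t)=\ell_t-\log\alpha_j+o(1),\qquad j\in\mathcal S.\tag{4}$$

System (3) has two kinds of decay. The RP moves toward $\phi_*$ at rate $\nu$. The trajectory forgets its initialization at rates given by the eigenvalues of $C$. Since $s\approx\nu^{-1}\log\log t$, each of these rates becomes a power of $\log t$.

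**Proof sketch.** We use $r=1/\ell$ and the *unnormalized* offsets $\eta_j=q_j(\theta)-\ell$ as coordinates. In the time $\ell/\nu$, the dynamics extend smoothly to $r=0$. There the offsets contract and all other variables are neutral. On a center manifold the vector field is divisible by $r$, and dividing gives (3). See App. A.

## 4 Regularization Path

In the same coordinates, the RP is given by the implicit function theorem.

**Theorem 2 (Expansion of the RP).** *Let $\phi_*$ be regular with $\kappa>0$. For all small $\lambda=\lambda(\ell)$, the regularized objective has a local minimizer*
$$\theta^\lambda=\ell^{1/L}\Big(\phi_*+\ell^{-1}\big(J^\dagger\eta_*+C^{-1}b\big)+O(\ell^{-2})\Big).$$
*The factor in parentheses is a smooth function of $1/\ell$ near zero, and $q_j(\theta^\lambda)=\ell-\log\alpha_j+O(1/\ell)$ for $j\in\mathcal S$. If $\mathcal M=\mathbb R^P\setminus\{0\}$ and $\mathcal O$ is the set of global solutions of (MM), then $\mathcal G\theta^\lambda$ is the set of global minimizers for small $\lambda$.*

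The proof is in App. B. Thus the rate $O(1/\log\lambda^{-1})$, found by Anonymous (2026) for the step-imbalanced UFM, holds at every regular local solution. By (4), GF and the RP also agree on all active margins up to $o(1)$. They can disagree substantially on other outputs.

## 5 Gradient-flow Path

### 5.1 Distance to the regularization path

**Theorem 3 (Three regimes).** *Let $\phi_*$ be regular. If $\kappa<0$, then $\mathcal B$ is a null set. If $\kappa>0$, then $\mathcal B$ is open, and it is nonempty when $\nu=L$. For $\kappa>0$ and every $\theta_0\in\mathcal B$, there are $g_t\in\mathcal G$ such that*
$$\frac{g_t\theta_t-\theta^{\lambda_t}}{\ell_t^{1/L}}=\begin{cases}\ell_t^{-\kappa/\nu}\,(\xi+o(1)),&\kappa<\nu,\\[3pt] \ell_t^{-1}\big(\nu^{-1}\log\ell_t\cdot P_{\ker(C-\nu I)}b+O(1)\big),&\kappa=\nu,\\[3pt] \ell_t^{-1}\big(\nu C^{-1}(C-\nu I)^{-1}b+o(1)\big),&\kappa>\nu.\end{cases}$$
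*In the first case $\xi\in\ker(C-\kappa I)$, and $\xi\ne0$ for almost every $\theta_0\in\mathcal B$.*

Linear classifiers lie on the boundary between the regimes. They have $C=I$, $\nu=L=1$ and $b=0$, which recovers their bounded distance to the RP.

Outputs magnify the left-hand side by a factor $\ell_t$. If $\kappa>\nu$, each output therefore lags behind its RP value by an amount whose limit does not depend on $\theta_0$. By (1), the weight decay in (2) is asymptotic to $c/(t\log t)$ with $c=1/\nu-1/L$. Within this family of schedules, the third regime occurs exactly when
$$c>\frac1\kappa-\frac1L.$$

The slowest mode need not affect a given output. The next result shows that the modes that do affect it are almost never cancelled.

**Theorem 4 (Lower bound for outputs).** *Let $\phi_*$ be regular with $\kappa>0$, let $f$ be an output, and let $Cv=\kappa_vv$. Set $p=1$ if $\langle\nabla f(\phi_*),v\rangle\ne0$. Set $p=2$ if $\nabla f(\phi_*)=0$ and $\nabla^2f(\phi_*)[v,v]\ne0$. In either case, for almost every $\theta_0\in\mathcal B$,*
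$$\liminf_{t\to\infty}\frac{|f(\theta_t)-f(\theta^{\lambda_t})|}{(\log t)^{1-p\kappa_v/\nu}}>0.$$

### 5.2 Generic models

Regularity can be enforced by an arbitrarily small linear reparameterization, together with a small change of temperature in each margin. No hypothesis on the limit is then needed.

**Theorem 5 (Generic rate of implicit bias).** *Let $\mathcal M=\mathbb R^P\setminus\{0\}$. For almost every invertible matrix $A$ and positive numbers $(a_j)$, the model with margins $a_jq_j(A\theta)$ and trivial $\mathcal G$ has only regular KKT points.*

*In this model, almost every GF trajectory that reaches $\mathcal L<\log2$ converges in direction to a strict local solution $\phi_*$ of (MM). With $\kappa$ the least curvature of that solution,*
$$\Big\|\frac{\theta_t}{\|\theta_t\|}-\frac{\phi_*}{\|\phi_*\|}\Big\|=\begin{cases}\Theta\big((\log t)^{-\kappa/L}\big),&\kappa<L,\\ O(\log\log t/\log t),&\kappa=L,\\ O(1/\log t),&\kappa>L.\end{cases}$$
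*If $\kappa<L/2$, the normalized margin falls short of its limit by $\Theta((\log t)^{-2\kappa/L})$.*

Some hypothesis is needed for local optimality, since GF can converge to KKT points that are not local solutions (Vardi et al., 2022). Thms. 3–5 are proved in App. C.

### 5.3 Linear networks and neural collapse

We now return to unperturbed architectures and plain GF. Consider logits $WHx_i$, where the inputs span $\mathbb R^D$, $W\in\mathbb R^{K\times d}$, $H\in\mathbb R^{d\times D}$ and $d\ge K-1$. The mean of the rows of $W$ is conserved and does not affect the loss, so we set it to zero. Here $L=\nu=2$, and $\mathcal G=O(d)$ acts on the hidden layer. Write $B=WH$ for the predictor.

At a KKT point $(W_*,H_*)$ of rank $\rho$, define the dual matrix
$$G=\sum_{(i,c)\in\mathcal S}\alpha_{ic}(e_{y_i}-e_c)x_i^\top.$$
Let $\sigma$ be the operator norm of $G$ on the orthogonal complement of the row space of $H_*$, with $\sigma=0$ if this complement is trivial. Let $\mathcal N_+\subset\mathcal N$ consist of the perturbations that use only the $\rho$ hidden directions in the range of $H_*$. Let $\kappa_+$ be the smallest eigenvalue of $C$ on $\mathcal N_+$, and set
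$$\beta=\max\{\sigma,\ 1-\kappa_+/2\}.$$

**Theorem 6 (Two-layer dichotomy).** *Let $(W_*,H_*)$ be regular with $\kappa>0$. Then its orbit is the set of global solutions of (MM), and $0\le\beta<1$.*

*(i) If $m=(K-1)D$, then $\|B_t-B^{\lambda_t}\|\to0$ for every $\theta_0\in\mathcal B$.*

*(ii) Otherwise, for almost every $\theta_0\in\mathcal B$ there is $c>0$ such that, for large $t$,*
$$c(\log t)^\beta\le\inf_{\lambda>0}\|B_t-B^\lambda\|\le\|B_t-B^{\lambda_t}\|\le(\log t)^{\beta+o(1)}.$$
*If also $\beta>0$, the direction of $B_t$ converges at the rate $(\log t)^{\beta-1+o(1)}$.*

The two terms in $\beta$ correspond to two mechanisms. Modes that the RP switches off continue to grow under GF, like $(\log t)^\sigma$. Modes that both paths learn can also rotate without changing any active margin, and $\kappa_+$ measures how quickly such rotations relax.

If the inputs are linearly independent, then $D=n$, and case (i) says that all margins equal one. Equivalently, the limiting logits form the centered one-hot label matrix $\widehat Z$. For such inputs and a regular optimum, *neural collapse of the logits is thus necessary and sufficient for GF to merge with the RP*. The UFM, in which $x_i=e_i$, always satisfies this condition.

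**Corollary 1 (UFM with arbitrary class sizes).** *For any class sizes $n_1,\dots,n_K\ge1$, the balanced factorizations of $\widehat Z$ form a regular orbit with $\kappa>0$. Every trajectory in its basin has logits satisfying*
$$Z_t-Z^{\lambda}\to0\quad\text{for }\lambda=\frac1{2t\log t},\qquad q_{ic}(\theta_t)=\log(2t\log t)-\log\alpha_{ic}+o(1),$$
*where*
$$\alpha_{ic}=\frac2\pi\int_0^\infty\frac{dw}{(n_{y_i}+w^2)(n_c+w^2)\sum_{k=1}^K(n_k+w^2)^{-1}}.$$
*The basin contains every trajectory that reaches $\mathcal L<\log2$ and whose $(K-1)$-st logit singular value is $\Omega(\log t)$. In particular, it contains all trajectories in Thm. 8 of Anonymous (2026), which proves their conjecture (12).*

This agreement can be destroyed by changing a single singular value of the inputs.

**Proposition 2 (Arbitrarily small exponents).** *Take four classes indexed by $c\in\{\pm1\}^2$, with one example each, and let $\chi_3(c)=c_1c_2/2$. Let the inputs be the columns of $I-(1-a)\chi_3\chi_3^\top$, where $a\in(0,1]\setminus\{1/2\}$. Then the optimum is regular with $\kappa>0$. Case (i) of Thm. 6 holds for $a>1/2$. Case (ii) holds for $a<1/2$, with $\beta\ge2a$.*

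As $a\uparrow1/2$, the directional exponent $1-\beta$ of GF tends to zero. For each such $a$, the RP still converges at rate $O(1/\log\lambda^{-1})$. Depth slows GF down as well, even with two classes.

**Corollary 2 (Effect of depth).** *Consider binary classification with predictor $w^\top=W_L\cdots W_1$, where $L\ge2$, and margins $y_iw^\top x_i$ with $y_i=\pm1$. Assume that the data are separable and that the hard-margin support vectors are linearly independent with positive multipliers. Consider the GF trajectories that reach $\mathcal L<\log2$.*

*If the support vectors span the input space, all these trajectories satisfy $w_t-w^{\lambda_t}\to0$. Otherwise, almost all satisfy $\|w_t-w^{\lambda_t}\|=\Theta((\log t)^{1-1/L})$, and their direction converges at the rate $\Theta((\log t)^{-1/L})$.*

The assumption on the support vectors holds for almost every separable dataset (Soudry et al., 2018). The results of this subsection are proved in App. D.

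## 6 Discussion

Unregularized CE training behaves like regularized training with $\lambda\sim1/(Lt\log t)$. This schedule is of exactly the critical order, so the curvature of the margin problem decides whether the trajectory keeps up with the RP. In the UFM this competition does not reach the logits, because the active margins fix all of them.

The analysis has three limitations. First, it needs regularity, and Thm. 5 obtains regularity by perturbing the model rather than the data alone. Second, it describes a basin without identifying which initializations belong to it, except as stated in Thm. 5 and the two corollaries. Third, it concerns smooth models in continuous time.

Allowing a general $\mathcal M$ partly relaxes smoothness. Suppose that the signs (negative, zero or positive) of all training pre-activations of a bias-free ReLU network eventually stop changing. Freeze the gates, and suppose that the zero pre-activations cut out a manifold $\mathcal M$ near the trajectory and its limiting ray. The loss is then locally a continuous selection of smooth functions that agree on $\mathcal M$. All its Clarke subgradients have the same tangential part, so the trajectory solves GF on $\mathcal M$. Our statements about individual trajectories apply if the limit is regular for this frozen model. The almost-everywhere statements then refer to $\mathcal M$, and not to the original initialization.

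## A Proof of Theorem 1

Set $r=1/\ell$ and $\tau=\ell/\nu$, so that $ds=r\,d\tau$ and $d\tau=\lambda_t\ell_t\,dt$. By Prop. 1,
$$\frac{d\phi}{ds}=X(\phi,\omega):=-\phi+\sum_j\omega_j\nabla q_j(\phi),\qquad \omega_{ic}=\frac{e^{(1-q_{ic}(\phi))/r}}{1+\sum_{c'\ne y_i}e^{-q_{ic'}(\phi)/r}}.\tag{5}$$
The matrix $\Gamma=JJ^\top$ is positive definite by (R1). Euler's identity gives $J\phi_*=L\mathbf 1$, and hence $\Gamma\alpha=L\mathbf 1$.

### A.1 Convergence of the active margins

**Lemma 1.** *If $\theta_0\in\mathcal B$, then $\operatorname{dist}(\phi_t,\mathcal O)\to0$ and $\eta:=(q_j(\theta_t)-\ell_t)_{j\in\mathcal S}\to\eta_*$.*

*Proof.* Let $M=(q_j(\theta_t))_{j\in\mathcal S}$ and $\gamma=(\|\phi_t\|/\|\phi_*\|)^L$, so that $\gamma\ell\to\infty$. The margins and the inner products of their gradients are constant on $\mathcal O$. Hence $M_j=\gamma\ell(1+o(1))$, and the inactive margins exceed the active ones by a positive multiple of $\gamma\ell$. Equation (2) gives
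$$\frac{dM}{d\tau}=\gamma^{2-2/L}(\Gamma+o(1))e^{-\eta}-(L-\nu)\frac M\ell.\tag{6}$$

Put $a=\langle\alpha,M\rangle/(\ell\|\alpha\|_1)$. Both $\gamma$ and $M_j/\ell$ equal $a(1+o(1))$. Using $\Gamma\alpha=L\mathbf 1$,
$$\ell\frac{da}{d\tau}=(L+o(1))\,\gamma^{2-2/L}\frac{\|e^{-\eta}\|_1}{\|\alpha\|_1}-La.$$
Fix $\varepsilon>0$ and consider late times.

- If $a\ge1+\varepsilon$, then $\eta_j\ge ca\ell$ for some $c>0$. The first term is $o(1)$, so the right side is at most $-1/2$.
- If $a\le1-\varepsilon$, then $\eta_j\le-\varepsilon\ell/2$ and $\gamma\ge1/\ell$. The right side is then at least $1$.

Since $\int d\tau/\ell=\infty$, it follows that $a\to1$. Thus $\gamma\to1$, which proves the first claim.

Now (6) becomes $d\eta/d\tau=\Gamma(e^{-\eta}-\alpha)+o(1+\|e^{-\eta}\|)$. By (R2), the function $E(\eta)=\sum_j(e^{-\eta_j}+\alpha_j\eta_j)$ is coercive, and its only critical point is $\eta_*$. With $\delta=\|e^{-\eta}-\alpha\|$,
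$$dE/d\tau\le-\lambda_{\min}(\Gamma)\delta^2+o(1)(\delta+\delta^2).$$
Outside any neighborhood of $\eta_*$, the right side is eventually below a negative constant. Therefore $E\to\min E$ and $\eta\to\eta_*$. ∎

This proves (4).

### A.2 Removing the symmetry

Let $\mathfrak m$ be the orthogonal complement of the Lie algebra of the stabilizer of $\phi_*$ inside the Lie algebra of $\mathcal G$. Consider the slice $\Sigma=\mathcal M\cap(T\mathcal O)^\perp$ near $\phi_*$. The map $(\zeta,\phi)\mapsto e^\zeta\phi$ is a local diffeomorphism from $\mathfrak m\times\Sigma$ to $\mathcal M$. Finitely many translates of this chart cover a neighborhood of $\mathcal O$. On the slice, $\|\phi-\phi_*\|=\operatorname{dist}(\phi,\mathcal O)$.

Let $Q(\phi)$ be the projection onto $T_\phi\Sigma$ along $\mathfrak m\phi$. Suppose that $\widetilde\phi$ solves $d\widetilde\phi/ds=QX$, and write $X-QX=\zeta(s)\widetilde\phi$ with $\zeta(s)\in\mathfrak m$. If $dg/ds=g\zeta$, then equivariance of $X$ shows that $g\widetilde\phi$ solves (5). By uniqueness and Lemma 1, every trajectory in $\mathcal B$ is represented in this way from any sufficiently late time on, and $\widetilde\phi\to\phi_*$.

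By (R1), the functions $u=P_{\mathcal N}(\phi-\phi_*)$ and $z=(q_j(\phi)-1)_{j\in\mathcal S}$ are coordinates on $\Sigma$. Their inverse is
$$\Psi(u,z)=\phi_*+u+J^\dagger z+O(\|u\|^2+\|z\|^2).$$
Since the margins are invariant, the slice dynamics read
$$\frac{du}{ds}=V(u,z,\omega):=P_{\mathcal N}QX,\qquad\frac{dz}{ds}=Y(u,z,\omega):=(\langle\nabla q_j,X\rangle)_{j\in\mathcal S}.$$

Extend $\alpha$ by zero outside $\mathcal S$. Then $X(\cdot,\alpha)=-\nabla\Lambda$ vanishes at $\phi_*$. Also, $Q(\phi_*)$ is an orthogonal projection, and $\phi_*$ and the active gradients are orthogonal to $\mathcal N$. Consequently,
$$V(0,0,\omega)=O(\|\omega_{\mathcal S^c}\|),\qquad \partial_uV(0,0,\alpha)=-C,\qquad\partial_zV(0,0,\alpha)\,\eta_*=b.\tag{7}$$

### A.3 Center-manifold reduction

Substitute $z=r\eta$. For a positive smooth function $g$, the function $e^{-g/r}$ is $C^\infty$ when extended by zero to $r\le0$, and it vanishes to infinite order at $r=0$. Hence $\omega$ extends smoothly in $(u,\eta,r)$. Up to terms vanishing to infinite order, $\omega_j=e^{-\eta_j}$ on $\mathcal S$ and $\omega_j=0$ elsewhere. We obtain the smooth autonomous system
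$$\frac{du}{d\tau}=rV,\qquad\frac{d\eta}{d\tau}=Y+\nu r\eta,\qquad\frac{dr}{d\tau}=-\nu r^2.\tag{8}$$

The point $(0,\eta_*,0)$ is an equilibrium. In its linearization, the $u$ and $r$ rows vanish. The $\eta$ block is $-\Gamma\operatorname{diag}(\alpha)$, which has negative eigenvalues. We apply the following standard theorem (Shilnikov et al., 1998, Sec. 5.1; see also Fenichel, 1979).

**Fact 2.** *Suppose that the spectrum of a $C^\infty$ vector field at an equilibrium lies in $\{0\}\cup\{\operatorname{Re}<0\}$. For each finite $k$, some neighborhood contains a locally invariant $C^k$ manifold tangent to the generalized kernel, and admits a $C^k$ retraction $\pi$ onto that manifold which maps solutions to solutions. While a solution stays in the neighborhood, its distance to its image decays exponentially, with uniform constants.*

The stable subspace consists of the $\eta$ directions, so the manifold is a graph $\eta=h(u,r)$. Restrict (8) to this graph and divide by $r$. By (7), the result is (3). Set $\widehat\phi(u,r)=\Psi(u,rh(u,r))$.

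By Lemma 1, a trajectory in $\mathcal B$ converges to the equilibrium of (8). It differs from its image under $\pi$ by $O(e^{-c'\tau})=O(t^{-c})$. The two $r$ coordinates solve $dr/d\tau=-\nu r^2$, and distinct solutions of this equation are never exponentially close. They therefore coincide, which proves Thm. 1. ∎

### A.4 Transfer of null sets

**Lemma 2.** *Let $\mathcal Z\subset\mathcal N\times\mathbb R$ meet each hyperplane $\{r=\mathrm{const}>0\}$ in a null subset of that hyperplane. Let $\mathcal V$ be a neighborhood of the origin. For almost every $\theta_0\in\mathcal B$, the solution in Thm. 1 can be chosen to start outside $\mathcal Z$ and remain in $\mathcal V$.*

*Proof.* Write $\pi_u$ for the $u$ coordinate of $\pi$. Since $\pi_u(u,h(u,r),r)=u$, the map $(u,\eta)\mapsto\pi_u(u,\eta,r)$ is a submersion near the equilibrium. Preimages of null sets under it are null. The same holds for the charts of App. A.2 and for the time-$t$ maps of (2), which are local diffeomorphisms.

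Thus, for each integer starting time and each of the finitely many charts, the initializations whose reduced solution starts in $\mathcal Z$ form a null set. Discard their countable union. For any remaining $\theta_0\in\mathcal B$, Lemma 1 shows that the reduced solution stays in $\mathcal V$ if the starting time is large enough. ∎

## B Proof of Theorem 2

A point of the slice is critical for $F_\ell$ if and only if $V=Y=0$. Indeed, these equations say that $X$ is tangent to the group orbit through the point. On the other hand, $X=-\nabla F_\ell$ is orthogonal to that orbit by invariance.

At $(u,\eta,r)=(0,\eta_*,0)$, the derivative of $(V,Y)$ in $(u,\eta)$ is block triangular. Its diagonal blocks are $-C$ and $-\Gamma\operatorname{diag}(\alpha)$. The implicit function theorem gives a locally unique smooth solution, and (7) gives
$$u=rC^{-1}b+O(r^2),\qquad\eta=\eta_*+O(r).$$
Applying $\Psi$ yields the expansion.

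Let $J_r\to J$ be the differential of the active margins along this branch. There the Hessian of $F_\ell$ equals
$$\nabla^2\Lambda(\phi_*)+o(1)+r^{-1}J_r^\top\operatorname{diag}(\omega_{\mathcal S})J_r.$$
Suppose that it is nonpositive on a sequence of unit vectors tangent to $\Sigma$, with $r\to0$. Any limit $v$ of these vectors lies in $\mathcal N$ and satisfies $\langle v,Cv\rangle\le0$, contradicting $\kappa>0$. The branch therefore minimizes $F_\ell$ locally on $\Sigma$, and by invariance locally on $\mathcal M$.

For the last claim, a global minimizer $\phi$ satisfies $F_\ell(\phi)\le F_\ell(\phi_*)\le\frac12\|\phi_*\|^2+O(r)$. Hence $\|\phi\|^2\le\|\phi_*\|^2+O(r)$. Its loss is $O(\ell e^{-\ell})$, so $\min_jq_j(\phi)\ge1-o(1)$. All limit points thus solve (MM) and lie in $\mathcal O$.

Move $\phi$ into the slice by an element of $\mathcal G$. In the stationarity equation $\phi=\sum_j\omega_j\nabla q_j(\phi)$, the inactive weights tend to zero. By (R1), $\omega_{\mathcal S}\to\alpha$, and so $\eta\to\eta_*$. Local uniqueness identifies $\phi$ with the branch. ∎

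## C Proofs for the Gradient-flow Path

### C.1 Slow modes are almost never cancelled

**Lemma 3.** *Let $dx/ds=Ax+O(\|x\|^2)$, where $A$ has real negative spectrum, and let $Ae=-\kappa_ee$. Let $\psi(0)=0$. Suppose either that $p=1$ and $D\psi(0)e\ne0$, or that $p=2$, $D\psi(0)=0$ and $D^2\psi(0)[e,e]\ne0$. Assume that the field and $\psi$ are $C^k$, with $k$ large enough in terms of $A$. Then, in a ball around the origin, each line parallel to $e$ contains at most $p$ initial points for which*
$$\liminf_{s\to\infty}e^{p\kappa_es}|\psi(x(s))|=0.$$

*Proof.* Choose $a>0$ smaller than all decay rates of $A$. In a small ball, $x(s)$ and its first two derivatives in $x_0$ are $O(e^{-as})$. Put $\mu=p\kappa_e$, choose $N\ge2$ with $(N+1)a>\mu$, and take $k\ge N+1$.

Let $M(x)$ list the monomials of degrees $1$ to $N$. Taylor's theorem gives
$$\frac d{ds}M(x)=\mathsf AM(x)+R(x),\qquad\psi(x)=\langle c,M(x)\rangle+O(\|x\|^{N+1}),$$
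where $D^iR=O(\|x\|^{N+1-i})$ for $i\le2$. The matrix $\mathsf A$ is block triangular by degree. Its eigenvalues are sums of eigenvalues of $A$, so they are real.

Let $\mathsf P$ be the spectral projection of $\mathsf A$ for the eigenvalues in $[-\mu,0)$, and define
$$\zeta(x_0)=\mathsf PM(x_0)+\int_0^\infty e^{-\mathsf As}\mathsf PR(x(s))\,ds.$$
By the choice of $N$, the integral and its first two derivatives converge uniformly. All three vanish at $x_0=0$. Variation of constants gives
$$\psi(x(s))=\langle c,e^{\mathsf As}\zeta(x_0)\rangle+o(e^{-\mu s}).\tag{9}$$
The first term is a finite combination of functions $s^ie^{-\mu's}$ with real $\mu'\le\mu$. Let $\gamma(x_0)$ be the coefficient of $e^{-\mu s}$, which is a $C^2$ function. If $\gamma(x_0)\ne0$, the dominant term of (9) makes the liminf positive.

Now fix $s$ and differentiate $\psi(x(s))$ exactly $p$ times along $e$ at $x_0=0$. The remainders do not contribute, so
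$$\langle c,e^{\mathsf As}\partial_e^pM(0)\rangle=D^p\psi(0)[e^{\otimes p}]\,e^{-\mu s}.$$
Comparing coefficients of $e^{-\mu s}$ gives $\partial_e^p\gamma(0)=D^p\psi(0)[e^{\otimes p}]\ne0$. In a smaller ball, Rolle's theorem allows at most $p$ zeros of $\gamma$ on each line parallel to $e$. ∎

### C.2 Proof of Theorem 3

**The case $\kappa<0$.** The origin is a hyperbolic equilibrium of (3). Its unstable subspace is nonzero and lies in $\{r=0\}$. The local stable manifold therefore has positive codimension and is transverse to the hyperplanes $\{r=\mathrm{const}\}$. It contains every solution that stays close enough to the origin. Lemma 2, with this manifold as $\mathcal Z$, shows that $\mathcal B$ is null.

**The basin when $\kappa>0$.** The origin of (3) is now asymptotically stable. By Fact 2, a point close to the equilibrium of (8) converges to it whenever its image under $\pi$ has $r>0$. This condition is open, and every trajectory in $\mathcal B$ eventually satisfies it. Hence $\mathcal B$ is open. The condition also holds at points of the center manifold near the equilibrium with $r>0$. For $\nu=L$ the flow is autonomous, so any such point provides an initialization in $\mathcal B$.

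**Asymptotics.** Choose $a<\min\{\kappa,\nu\}<2a$. Then $(u,r)=O(e^{-as})$, and
$$du/ds=-Cu+be^{-\nu s}+O(e^{-2as}).$$
Integrating in an eigenbasis of $C$ gives
$$u=\begin{cases}e^{-\kappa s}(\xi+o(1)),\quad\xi\in\ker(C-\kappa I),&\kappa<\nu,\\ r\big(sP_{\ker(C-\nu I)}b+O(1)\big),&\kappa=\nu,\\ r\big((C-\nu I)^{-1}b+o(1)\big),&\kappa>\nu.\end{cases}$$
Apply $\widehat\phi$ and subtract the expansion of Thm. 2. This gives the three formulas, because $(C-\nu I)^{-1}-C^{-1}=\nu C^{-1}(C-\nu I)^{-1}$.

Finally, let $v$ be an eigenvector for $\kappa$, and apply Lemma 3 with $e=(v,0)$ and $\psi=\langle v,u\rangle$. By Fubini's theorem, the exceptional set is null in each hyperplane $\{r=\mathrm{const}\}$. Lemma 2 then gives $\xi\ne0$ almost everywhere. ∎

### C.3 Proof of Theorem 4

Let $\phi^{\rm RP}(r)$ be the smooth rescaled branch of Thm. 2, and set
$$\psi(u,r)=f(\widehat\phi(u,r))-f(\phi^{\rm RP}(r)).$$
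Homogeneity, invariance and Thm. 1 give
$$f(\theta_t)-f(\theta^{\lambda_t})=\ell_t\big(\psi(u,r)+O(t^{-c})\big).$$
The vector $e=(v,0)$ is an eigenvector of the linear part of (3), and $D\widehat\phi(0)e=v$. The hypotheses on $f$ therefore imply those of Lemma 3 on $\psi$. Lemmas 2 and 3 give the claim, since $e^{-p\kappa_vs}=\ell_t^{-p\kappa_v/\nu}$. ∎

### C.4 Proof of Theorem 5

In the variable $\phi=A\theta$, problem (MM) minimizes $\frac12\phi^\top\Omega\phi$ subject to $q_j(\phi)\ge1/a_j$, where $\Omega=(AA^\top)^{-1}$. Conditions (R1)–(R3) are unaffected by this change of variable.

By Sard's theorem, for almost every $(a_j)$ and every index set $\mathcal S$, the vector $(1/a_j)_{j\in\mathcal S}$ is a regular value of $(q_j)_{j\in\mathcal S}$. This gives (R1). Let $\mathcal M_{\mathcal S}$ be the corresponding level manifold. For $\mathcal S'\subset\mathcal S$, consider the map
$$(\phi,\alpha,\Omega)\mapsto\Omega\phi-\sum_{j\in\mathcal S'}\alpha_j\nabla q_j(\phi),\qquad\phi\in\mathcal M_{\mathcal S},\ \alpha\in\mathbb R^{\mathcal S'}.$$
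Since $\phi\ne0$, its derivative in $\Omega$ is onto $\mathbb R^P$. By parametric transversality, zero is a regular value of the map in $(\phi,\alpha)$ for almost every $\Omega$.

If $\mathcal S'\ne\mathcal S$, the domain has dimension less than $P$, so there are no zeros. This gives (R2). If $\mathcal S'=\mathcal S$, the derivative at each zero is invertible. This gives (R3), and shows that there are only countably many KKT points. Since $A\mapsto\Omega$ is a submersion, these conclusions hold for almost every $A$.

By Fact 1, the limit set of $\theta_t/\|\theta_t\|$ is a connected subset of a countable set. It is therefore a single point. Apply Thm. 3 at each KKT point and discard the countably many null sets. Every remaining limit has $\kappa>0$, so it is a strict local solution.

The directional rates follow from Thms. 2 and 3. Normalization does not remove the term $\xi$, because $\mathcal N\perp\phi_*$. Finally, $\min_ja_jq_j(A\phi_t)=1+O(r)$ by (4). If $2\kappa<L$, then
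$$\tfrac12\|\phi_t\|^2-\tfrac12\|\phi_*\|^2=\Lambda(\phi_t)-\Lambda(\phi_*)+O(r)=\big(\tfrac\kappa2\|\xi\|^2+o(1)\big)\ell_t^{-2\kappa/L},$$
which gives the rate of the normalized margin. ∎

## D Proofs for Linear Networks

### D.1 Structure of two-layer KKT points

Stationarity reads $W_*=GH_*^\top$ and $H_*=W_*^\top G$, so $GG^\top W_*=W_*$. Let $U$ be an orthonormal basis of the range of $W_*$, and set $R=G^\top U$. Then $R$ has orthonormal columns, and
$$W_*=UF^\top,\qquad H_*=FR^\top,\qquad G=UR^\top+G_\perp.$$
Here $F\in\mathbb R^{d\times\rho}$ has full column rank, $U^\top G_\perp=0$, $G_\perp R=0$, and $G_\perp$ has operator norm $\sigma$. In particular, $\sigma=0$ at *full rank*, meaning $\rho=\min\{K-1,D\}$. For a perturbation $(\delta W,\delta H)$, we have
$$\nabla^2\Lambda(\delta W,\delta H)=(\delta W-G\,\delta H^\top,\ \delta H-\delta W^\top G),\qquad\delta B=\delta W H_*+W_*\delta H.\tag{10}$$

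**Lemma 4.** *(a) If $\sigma\le1$, the point solves (MM) globally.*

*(b) Suppose $\sigma<1$. Then $C\succ0$ if and only if no nonzero matrix $USR^\top$, with $S$ symmetric, has all active margins equal to zero. In that case, $\mathcal O$ is the set of global solutions.*

*(c) If $C\succ0$, then $\sigma<1$.*

*Proof.* (a) Any feasible $B=WH$ satisfies
$$\tfrac12(\|W\|^2+\|H\|^2)\ge\|B\|_*\ge\langle G,B\rangle\ge\|\alpha\|_1,\tag{11}$$
and equality holds throughout at $(W_*,H_*)$.

(b) By (10), $0\preceq\nabla^2\Lambda\preceq2I$, and the kernel is $\{(UE^\top,ER^\top):E\in\mathbb R^{d\times\rho}\}$. On this kernel, $\delta B=U(E^\top F+F^\top E)R^\top$, and the middle factor ranges over all symmetric matrices. It vanishes exactly when $E=\Omega F$ for a skew matrix $\Omega$, that is, on $T\mathcal O$. This proves the equivalence.

Equality in (11) forces $B=USR^\top$ with $S\succeq0$ and all active margins equal to one. Hence $B=B_*$. It also forces balanced factors, and the balanced factorizations of $B_*$ form one $O(d)$ orbit.

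(c) There is nothing to prove at full rank. Otherwise, choose unit vectors $a\perp U$, with $a$ centered, and $c\perp R$ such that $Gc=\sigma a$ and $G^\top a=\sigma c$. Since $\rho<d$, there is a unit vector $e$ with $F^\top e=0$. The perturbation
$$v=(ae^\top,ec^\top)\tag{12}$$
has $\delta B=0$ and is orthogonal to $T\mathcal O$. Thus $v\in\mathcal N$, and (10) gives $Cv=(1-\sigma)v$. ∎

### D.2 Proof of Theorem 6

Lemma 4 gives the first assertion. By Thm. 2, the global RP satisfies
$$B^{\lambda(\ell)}=\ell B_*+B_1+o(1)\tag{13}$$
for a fixed matrix $B_1$.

**Case (i).** By (R1), the active margins are independent linear functions of $B$. If there are $(K-1)D$ of them, they determine $B$. The claim follows from (4) and Thm. 2.

**Upper bound in case (ii).** Consider the reflection of $\mathbb R^d$ that fixes the range of $F$ and negates its complement. It fixes $\phi_*$ and splits $\mathcal N$ into $C$-invariant eigenspaces $\mathcal N_+\oplus\mathcal N_-$. The odd perturbations all have $\delta B=0$, and they form an invariant subspace of (10). Its zero eigenspace lies in $T\mathcal O$, and its other eigenvalues are at least $1-\sigma$. Hence $C\succeq(1-\sigma)I$ on $\mathcal N_-$.

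The constructions of App. A.2 commute with this reflection. So $V_-$ is odd in $u_-$, while $V_+$ and $B\circ\Psi$ are even in $u_-$. By (7) and Lemma 1, the slice dynamics satisfy
$$\frac{du_-}{ds}=(-C+o(1))u_-,\qquad\frac{du_+}{ds}=(-C+o(1))u_++O(\|u_-\|^2+r).$$
Since $r=e^{-2s}$ and $\min\{\kappa_+,2-2\sigma\}=2(1-\beta)$, Gronwall's inequality gives
$$\|B_t/\ell_t-B_*\|=O(\|u_+\|+\|u_-\|^2+r)\le\ell_t^{\beta-1+o(1)}.$$
Together with (13), this is the upper bound.

**Lower bound at $\lambda_t$.** We apply Thm. 4 in three situations.

1. *The rank is not full.* Take $v$ from (12) and $f=a^\top Bc$. Then $\nabla f(\phi_*)=0$ and $\nabla^2f[v,v]=2$. The gap is $\Omega(\ell_t^\sigma)$.

2. *$\kappa_+<2$.* An even perturbation with $\delta B=0$ has the form $(W_*S,-SH_*)$. The skew part of $S$ gives a vector in $T\mathcal O$, and the symmetric part gives an eigenvector of (10) with eigenvalue $2$. An eigenvector for $\kappa_+$ therefore has $\delta B\ne0$. Taking $f=\langle\delta B,B\rangle$ gives a gap $\Omega(\ell_t^{1-\kappa_+/2})$.

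3. *The rank is full and $\kappa_+=2$.* The even perturbations produce every centered matrix $\delta B$. Since $m<(K-1)D$, some $v\in\mathcal N_+$ has $\delta B\ne0$. Also, $C=2I$ on $\mathcal N_+$. The same choice of $f$ gives a gap $\Omega(1)$.

Together, these give $\|B_t-B^{\lambda_t}\|=\Omega(\ell_t^\beta)$ almost everywhere.

**Other values of $\lambda$.** Suppose that $\|B_t-B^{\lambda'}\|=o(\ell_t^\beta)$ along a sequence of times. Then $\lambda'\to0$, so we may write $\lambda'=\lambda(\ell')$. Comparing one active margin gives $|\ell'-\ell_t|=o(\ell_t^\beta)$. By (13), $\|B_t-B^{\lambda_t}\|=o(\ell_t^\beta)$, a contradiction.

Finally, (13) shows that the RP and the ray through $B_*$ are within bounded Hausdorff distance. For $\beta>0$, the distance from $B_t$ to this ray is therefore $\ell_t^{\beta+o(1)}$. This gives the directional rate. ∎

### D.3 Proof of Corollary 1

Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$, $N=\operatorname{diag}(n_c)$ and $D_w=(N+w^2I)^{-1}$. We have $\widehat Z\widehat Z^\top=\Pi N\Pi$. Direct multiplication shows that, on $\mathbf 1^\perp$,
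$$(\Pi N\Pi+w^2I)^{-1}=D_w-\frac{D_w\mathbf 1\mathbf 1^\top D_w}{\mathbf 1^\top D_w\mathbf 1}.$$
Following Thrampoulidis et al. (2022), take the polar factor $G=(\widehat Z\widehat Z^\top)^{-1/2}\widehat Z$ as the dual matrix. The identity $x^{-1/2}=\frac2\pi\int_0^\infty(x+w^2)^{-1}dw$ gives $G_{ci}=-\alpha_{ic}<0$ for $c\ne y_i$.

The columns of $G$ are centered, and all margins of $\widehat Z$ equal one. Its balanced factorizations are therefore KKT points with $m=(K-1)n$, and they satisfy (R2). Condition (R1) holds because $W_*$ has rank $K-1$. Lemma 4(b) gives $C\succ0$. The formulas now follow from Thm. 6(i), (1), (4) and (13).

Suppose next that GF reaches $\mathcal L<\log2$. By Fact 1, at late times
$$\frac d{dt}\|\theta\|^2\le4\sum_jq_je^{-q_j}=O(e^{-c\|\theta\|^2}),$$
so $\|\theta_t\|^2=O(\log t)$. If the $(K-1)$-st singular value of $Z_t$ is $\Omega(\log t)$, every limiting KKT point has full rank. By Lemma 4(a), it is a global solution and hence lies in $\mathcal O$.

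Finally, Thm. 8 and Eq. (13) of Anonymous (2026) state that their spectral coordinates $a_+,a_-,\gamma,\delta$ are all $\Omega(\log t)$. In their notation, with imbalance ratio $R$ and $M=K/2$, the nonzero singular values are $a_+$, $a_-$ and $\sqrt{(R\gamma^2+\delta^2)/2}$. The margins are
$$\frac{a_+}{\sqrt R},\qquad a_-,\qquad\frac{(M-1)a_+/\sqrt R+\gamma}M,\qquad\frac{(M-1)a_-+\delta}M.$$
Both hypotheses therefore hold. ∎

### D.4 Proof of Proposition 2

Put $\chi_1(c)=c_1/2$, $\chi_2(c)=c_2/2$ and $P_i=\chi_i\chi_i^\top$. Assign the multiplier $\alpha'$ to labels that differ in one coordinate, and $\alpha''$ to opposite labels. The dual matrix is then
$$G=2(\alpha'+\alpha'')(P_1+P_2)+4a\alpha'P_3.$$

For $a>1/2$, take a balanced factorization of $B_*=P_1+P_2+P_3/a$, with $\alpha'=1/(4a)$ and $\alpha''=1/2-1/(4a)>0$. All twelve margins equal one, and $G=P_1+P_2+P_3$. Regularity follows as in App. D.3.

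For $a<1/2$, take a balanced factorization of $B_*=2(P_1+P_2)$, with $\alpha'=1/2$ and $\alpha''=0$. The eight margins between neighboring labels equal one, and the other four equal two. We get $G=P_1+P_2+2aP_3$. This is a KKT point satisfying (R2), with $\sigma=2a<1$.

The inputs are linearly independent, so the four hidden features can be varied independently. For each example, the two active differences of rows of $W_*$ are independent. This gives (R1). With $U=R=(\chi_1,\chi_2)$, the active margins of $USR^\top$ are $(S_{11}\pm S_{12})/2$ and $(S_{22}\pm S_{12})/2$. They all vanish only when $S=0$, so Lemma 4(b) gives $C\succ0$. ∎

### D.5 Proof of Corollary 2

Let $\mathcal G$ be the product of the orthogonal groups of the hidden layers. At a KKT point, put $g=\sum_i\alpha_iy_ix_i$. Stationarity gives
$$W_l=(W_L\cdots W_{l+1})^\top(W_{l-1}\cdots W_1g)^\top,\qquad\|W_l\|^2=w^\top g.$$
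Hence $W_l=\varrho\,e_le_{l-1}^\top$ for a common $\varrho>0$ and unit vectors $e_l$, with $e_L=1$ and $g=\varrho^{2-L}e_0$. The predictor $w=\varrho^Le_0$ is a positive multiple of $g$, so it is the hard-margin solution. All KKT points thus form one orbit, which satisfies (R1) and (R2). By Fact 1, its basin contains every trajectory that reaches $\mathcal L<\log2$.

Decompose a perturbation orthogonally as
$$\delta W_l=a_le_le_{l-1}^\top+c_le_{l-1}^\top+e_ld_l^\top+E_l,$$
where $c_l\perp e_l$, $d_l\perp e_{l-1}$, $E_le_{l-1}=0$ and $E_l^\top e_l=0$. Then $\delta w=\varrho^{L-1}\big((\sum_la_l)e_0+d_1\big)$. Since $e_0$ lies in the span of the support vectors, the perturbation is in $\ker J$ exactly when $\sum_la_l=0$ and $d_1$ is orthogonal to them.

Expanding the product to second order gives
$$\nabla^2\Lambda[\delta,\delta]=2\sum_la_l^2-\Big(\sum_la_l\Big)^2+\sum_{l<L}\|c_l-d_{l+1}\|^2+\|d_1\|^2+\sum_l\|E_l\|^2.$$
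On $\ker J$, the null vectors have $c_l=d_{l+1}$ and all other components zero. These are exactly the vectors of $T\mathcal O$. The remaining eigenvalues belong to $\{1,2\}$, so the orbit is regular.

If the support vectors span the input space, the active margins determine $w$. Equation (4) and Thm. 2 then give $w_t-w^{\lambda_t}\to0$.

Otherwise, a nonzero admissible $d_1$ is an eigenvector with eigenvalue $\kappa=1<L$, and it has $\delta w\ne0$. Thms. 3 and 4 give matching upper and lower bounds of order $\ell_t^{1-1/L}$. The active margins of $w_t-\ell_tw_*$ stay bounded, so the distance from $w_t$ to the ray through $w_*$ has the same order. Dividing by $\|w_t\|=\Theta(\ell_t)$ gives the directional rate. ∎
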